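\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Theorem 1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Limits of Test Set Sizing Via Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear regression on $m$ Gaussian data points in $n$ dimensions, Dubbs
showed that the training set size that brings the test error of least squares
closest to the noise variance (the \emph{integrity metric}) has order
$m^{2/3}$, and asked whether this is a general law. This paper finds how small
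the optimal training set can be made by changing the learning algorithm. The
answer is $(m\log m)^{2n/(3n+4)}$. A consistent learner that is told none of
the parameters achieves this bound at every coefficient vector, and no
consistent learner achieves a smaller order outside a null set. The same order
governs the second term of the optimal integrity. The upper and lower bounds on
the constant in that term involve the sphere packing density of $\R^n$, and
their ratio tends to one as $n$ grows. The gain is paid for in worst-case
error. The $m^{2/3}$ law holds for every learner that attains the parametric
rate locally uniformly, and an exact formula gives the best exponent for every
allowance of worst-case error and every set of coefficient vectors.
\end{abstract}

\section{Introduction}

Suppose that $p$ of $m$ data points are used to fit a linear model with
coefficient vector $b\in\R^n$, and the others are used to test it. Dubbs
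\cite{Dubbs} calls $p$ optimal if it minimizes the \emph{integrity metric}, the
mean squared difference between the test error and the noise variance
$\sigma^2$. For least squares and Gaussian data he found that the optimal $p$ is
asymptotic to $(n(n+2))^{1/3}m^{2/3}$. He suggested that prior information
should only lower this amount, and raised the possibility that $m^{2/3}$ is a
general law. This paper keeps his model and his definition, and allows any
learning algorithm. The exponent can then be lowered to $2n/(3n+4)$ at all
coefficient vectors simultaneously, and no further. This is $2/7$ for one
feature and $1/2$ for four. The improvement requires the worst-case excess risk
on $p$ training points to reach the order $(\log p)/p$, and
Theorem~\ref{thm:tradeoff} gives the exact trade-off. The improved split
depends on $b$, as it must, but Proposition~\ref{prop:data} shows that a split
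computed from the data performs as well up to a constant factor.

The closest earlier result is Dubbs's extension of the $m^{2/3}$ law to ridge
regression \cite{DubbsRidge}, which ends by predicting the law for linear
models in general. Larsen and Goutte \cite{Larsen} found the same exponent in a
simpler problem, and other criteria lead to training sets proportional to $m$
\cite{Picard,Afendras,Joseph}. Corollary~\ref{cor:law} confirms the prediction
for all learners that attain the parametric rate locally uniformly, and
Theorem~\ref{thm:main} shows that consistency alone is not enough. At any one
sample size least squares is minimax \cite{Mourtada}, but that fact says
nothing about a minimum over sample sizes taken at a fixed $b$. The relevant
phenomenon is superefficiency, known from Hodges's estimator and Le Cam's
thesis \cite{LeCam}. It is well known that superefficiency becomes much more
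widespread when it is required only along a subsequence of sample sizes; see
\cite[Example~4]{LeCam} and the discussions in \cite{vanderVaart,Vovk}. This
paper determines how large that effect can be among sample sizes of a given
order, which is what the integrity metric measures.

The construction rounds the least squares estimate to a nearby point of a
sphere packing that changes with $p$. The spheres are wide enough that rounding
rarely picks the wrong point, and the centers for about $p$ consecutive sample
sizes together form a very fine covering of $\R^n$. Every $b$ is therefore
estimated unusually well at one of those sizes. The sample size plays the part
of the bin index in Wyner--Ziv coding with nested lattices \cite{Zamir}. For
the converse, the set on which any estimator is unusually accurate must itself
resemble a sphere packing. The two arguments give the following theorem.

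\begin{theorem}\label{thm:main}
In a linear regression with $m$ Gaussian data points of dimension $n$, there is
a consistent learner whose optimal training set size under the integrity metric
is $O\big((m\log m)^{2n/(3n+4)}\big)$ for every coefficient vector, covariance
matrix and noise level. For any consistent learner, the coefficient vectors at
which the optimal size is $o\big((m\log m)^{2n/(3n+4)}\big)$ form a set of
Lebesgue measure zero.
\end{theorem}

Subsection~\ref{sec:primary} contains the full version, with constants.

\section{Results}

The dimension $n$ is fixed in all limits unless stated otherwise, and
logarithms are natural.

\subsection{Background from sphere packing}

Let $\omega_n$ be the volume of the unit ball in $\R^n$. Let $\delta_n$ be the
greatest density of a packing by equal balls, and $\theta_n$ the least density
of a covering by equal balls. A set is \emph{$d$-separated} if its distinct
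points are at distance at least $d$. The following facts are classical
\cite{Rogers}.

\begin{proposition}\label{prop:rogers}
Let $Q$ be a fixed box and let $r\to0$. The largest $2r$-separated subset of
$Q$ has $(\delta_n+o(1))\vol(Q)/(\omega_nr^n)$ points. The smallest covering of
$Q$ by closed balls of radius $r$ has $(\theta_n+o(1))\vol(Q)/(\omega_nr^n)$
balls. Also $\delta_1=\theta_1=1$, and $\theta_n=O(n\log n)$ as $n\to\infty$.
\end{proposition}

A fine covering can be divided into coarse packings with no loss of density.
Coloring results of this kind were proved in the plane by McDiarmid and Reed
\cite{McDiarmid}.

\begin{lemma}\label{lem:color}
Fix a closed interval $J\subset[0,1]$ of length $\alpha>0$, and let
$h/r\to\infty$ and $\rho/h\to\infty$. The set $\{x\in\R^n:x_1/h\in J+\Z\}$ can
be covered by balls of radius $r$ whose centers form a union of at most
\[
(1+o(1))\,\alpha\,\frac{\theta_n}{\delta_n}\Big(\frac{\rho}{r}\Big)^n
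\]
sets, each of them $2\rho$-separated.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Take a near-optimal packing of a large cube, repeat it
periodically with a margin, and dilate it slightly. This gives a set
$\{z_1,\dots,z_N\}+\ell\Z^n$ with minimum distance $d>2$ and
$N\omega_n/\ell^n\ge(1-\eta)\delta_n$. Let $H=\lceil\ell\rho/h\rceil$, and let
$f_i=\lfloor Hz_i/\ell\rfloor$ coordinatewise. The cubes
$h(f_i+Hv+[0,1]^n)$, for $i\le N$ and $v\in\Z^n$, are at mutual distance at
least $d\rho-2h\sqrt n$, which eventually exceeds $2\rho$.

Cover the box $h(J\times[0,1]^{n-1})$ by
$K=(1+o(1))\alpha\theta_nh^n/(\omega_nr^n)$ balls of radius $r$. By projecting
the centers onto the box we may assume that they lie in it, and by repeating a
few we may assume that $N$ divides $K$. Call them $u_{i,k}$, with $i\le N$ and
$k\le K/N$. For $t\in\{0,\dots,H-1\}^n$ and $k\le K/N$, the set
\[
\{u_{i,k}+h(t+f_i+Hv):i\le N,\ v\in\Z^n\}
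\]
is $2\rho$-separated. The union of these sets is $\{u_{i,k}\}+h\Z^n$, which
gives the required covering. Their number is
$H^nK/N\le(1+o(1))\alpha\theta_n(\rho/r)^n/((1-\eta)\delta_n)$, and $\eta$ was
arbitrary.
\end{proof}

\subsection{A few estimates}

The data are $(x_i,y_i)$ for $i\le m$, with $y_i=x_i^tb+\sigma\epsilon_i$. Here
$x_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,1)$ are all independent, $\Sigma$
is positive definite, and $\sigma>0$. Put $M=\Sigma/\sigma^2$ and
$\|u\|_A=(u^tAu)^{1/2}$. Norms without a subscript are Euclidean, or Frobenius
for matrices.

A \emph{learner} is a sequence of measurable estimators $\hat b_p$, $p\ge n+4$,
where $\hat b_p$ uses the first $p$ data points and is not almost surely
constant. It does not depend on $m$ unless we say that it is \emph{told $m$}.
Let
\[
L_p(b)=E\big[\|\hat b_p-b\|_M^4\big]\in(0,\infty].
\]
The learner is \emph{consistent} if $L_p(b)\to0$ for all $b,\Sigma,\sigma$. The
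test error and the integrity metric are
\[
T_p=\frac1{m-p}\sum_{i>p}(y_i-x_i^t\hat b_p)^2,\qquad
I(m,p)=E\big[(T_p-\sigma^2)^2\big].
\]
Let $p^*(m,b)$ be any minimizer of $I(m,p)$ over $n+4\le p<m$.

Someone who knew $b$ and discarded $w\ll m$ data points would have integrity
$2\sigma^4/(m-w)\approx2\sigma^4(1/m+w/m^2)$. Accordingly, define the
\emph{waste} $W(m,p)$ and the optimal waste $W_m(b)$ by
\[
I(m,p)=2\sigma^4\Big(\frac1m+\frac{W(m,p)}{m^2}\Big),\qquad
W_m(b)=W(m,p^*(m,b)).
\]

\begin{lemma}\label{lem:waste}
With $U=p+m^2L_p(b)/2$,
\[
U\le W(m,p)\le\frac m{m-p}\Big(U+2\sqrt{2U}+\frac{2U}m\Big).
\]
In particular $p^*(m,b)\le W_m(b)$, and $W(m,p)\sim U$ if $p\to\infty$ and
$p=o(m)$.
\end{lemma}

\begin{proof}
Let $D=\|\hat b_p-b\|_M^2$. Given the training set, the test residuals are
independent $N(0,\sigma^2(1+D))$ variables. Hence
\begin{equation}\label{eq:exact}
\frac{I(m,p)}{\sigma^4}=L_p(b)+\frac{2\,(1+2E[D]+L_p(b))}{m-p},
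\end{equation}
and so $W(m,p)=m^2L_p(b)/2+\frac m{m-p}\big(p+2mE[D]+mL_p(b)\big)$. Now use
$mE[D]\le m\sqrt{L_p(b)}\le\sqrt{2U}$ and $mL_p(b)\le2U/m$.
\end{proof}

Conversely, a consistent learner can have small optimal training sets only if
its waste is small.

\begin{lemma}\label{lem:transfer}
Let $g$ be positive, with $g(m)/m$ eventually decreasing to zero. For a
consistent learner and every $b$,
\[
\limsup_{m\to\infty}\frac{W_m(b)}{g(m)}\le
420\,\limsup_{m\to\infty}\frac{p^*(m,b)}{g(m)}.
\]
\end{lemma}

\begin{proof}
Suppose that $p^*(m,b)\le cg(m)$ for large $m$, and put $e_m=2W_m(b)/m^2$. By
\eqref{eq:exact}, $\limsup e_m\le L_p(b)$ for every $p$, so $e_m\to0$. Take
$p=p^*(2m,b)$. For large $m$ we have $p\le m/2$ and $L_p(b)\le e_{2m}\le1$.
Using this $p$ with $m$ data points, \eqref{eq:exact} gives
\[
e_m\le L_p(b)+\frac{12\sqrt{L_p(b)}}m+\frac{4p}{m^2}
\le\Big(\sqrt{e_{2m}}+\frac{6\sqrt p}m\Big)^2 .
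\]
Take square roots and iterate. Since $g(2^{k+1}m)\le2^{k+1}g(m)$,
\[
\sqrt{e_m}\le6\sum_{k\ge0}\frac{\sqrt{cg(2^{k+1}m)}}{2^km}
\le\frac{6\sqrt2}{1-2^{-1/2}}\cdot\frac{\sqrt{cg(m)}}m .
\]
Thus $W_m(b)\le420\,cg(m)$.
\end{proof}

The next two lemmas compare the laws $\mu$ and $\mu'$ of the first $p$ data
points under two vectors $b$ and $b'$. Put $t=\|b-b'\|_M$. Under $\mu'$, given
the features,
\begin{equation}\label{eq:lr}
\log\frac{d\mu'}{d\mu}\sim N(s^2/2,s^2),\qquad
s^2=\sigma^{-2}\sum_{i\le p}\big(x_i^t(b-b')\big)^2\sim t^2\chi^2_p .
\end{equation}
The first lemma is the source of the sphere packing in the lower bound. It is a
quantitative form of a two-point argument used by Vovk \cite{Vovk}.

\begin{lemma}\label{lem:cluster}
For each $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property.
If $r\sqrt p\le\varepsilon\le\varepsilon_0$, then for every estimator the set
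$\{b:L_p(b)\le r^4\}$ is a union of clusters that, in the norm $\|\cdot\|_M$,
have diameter at most $2(1+\eta)r$ and mutual distance at least
$2(1-\eta)\sqrt{8\log(1/\varepsilon)/p}$.
\end{lemma}

\begin{proof}
Let $b$ and $b'$ belong to the set, put $z=t\sqrt p/2$, and let $\Phi$ be the
standard normal distribution function. By \eqref{eq:lr} and the convexity of
$v\mapsto\Phi(-\sqrt v/2)$,
\[
\int\min(d\mu,d\mu')=2E[\Phi(-s/2)]\ge2\Phi(-z).
\]
Since $\|\hat b_p-b\|_M^4+\|\hat b_p-b'\|_M^4\ge2(t/2)^4$ pointwise, we get
$2r^4\ge4(t/2)^4\Phi(-z)$. That is,
\[
\psi(z):=2z^4\Phi(-z)\le r^4p^2\le\varepsilon^4 .
\]
Choose $z_0>0$ with $2\Phi(-z_0)=(1+\eta)^{-4}$. Choose $z_1>z_0$ so that
$\psi(z)\ge\exp(-z^2/(2(1-\eta)^2))$ for $z\ge z_1$. Take $\varepsilon_0^4$
below the minimum of $\psi$ on $[z_0,z_1]$. Then either $z<z_0$, which gives
$t\le2(1+\eta)r$, or $z>z_1$, which gives
$t\ge2(1-\eta)\sqrt{8\log(1/\varepsilon)/p}$. For small $\varepsilon_0$ the
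second bound exceeds twice the first. The first alternative is then an
equivalence relation, and its classes are the clusters.
\end{proof}

The second is a constrained risk inequality of the type introduced by Brown and
Low \cite{BrownLow}; see also \cite{DuchiRuan}.

\begin{lemma}\label{lem:constrained}
Let $0<\eta\le1$ and $t=(1+2\eta)\rho\le1$. If $\|b-b'\|_M=t$ and
$L_p(b')\le\rho^4$, then
\[
L_p(b)\ge\tfrac14\eta^5\rho^4e^{-\tau},\qquad \tau=pt^2/2+3t\sqrt{p/\eta}.
\]
\end{lemma}

\begin{proof}
Let $G$ be the event $\|\hat b_p-b'\|_M\le(1+\eta)\rho$. Markov's inequality
gives $\mu'(G)\ge1-(1+\eta)^{-4}\ge\eta/2$. The variable in \eqref{eq:lr} has
mean $pt^2/2$ and variance $pt^2+pt^4/2$, so by Chebyshev's inequality it
exceeds $\tau$ with probability at most $\eta/4$. Hence
$\mu(G)\ge e^{-\tau}\eta/4$. On $G$ we have $\|\hat b_p-b\|_M\ge\eta\rho$.
\end{proof}

Let $\tilde b_p$ be the least squares estimator. By Hotelling's $T^2$
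distribution, $\|\tilde b_p-b\|_M^2$ is distributed as a ratio
$\chi_n^2/\chi^2_{p-n+1}$ of independent variables. So for fixed $k,a>0$, as
$p\to\infty$,
\begin{equation}\label{eq:ols}
E\big[\|\tilde b_p-b\|_M^k\big]=O(p^{-k/2}),\qquad
\Pr\Big(\|\tilde b_p-b\|_M^2\ge\frac{a\log p}p\Big)\le p^{-a/2+o(1)}.
\end{equation}
The fourth moment equals $n(n+2)/((p-n-1)(p-n-3))$, so the optimal waste of
least squares is asymptotic to $\frac32(n(n+2))^{1/3}m^{2/3}$. The last lemma
shows how to round $\tilde b_p$ without knowing $M$.

\begin{lemma}\label{lem:round}
Fix $\eta>0$ and $0<a\le a_1$, and let $a\le p\rho_p^2/\log p\le a_1$. For each
$p$ and each rational positive definite matrix $A$, let
$\Lambda_{p,A}\subset\R^n$ be a possibly empty set that is $2\rho_p$-separated
in $\|\cdot\|_A$. There is a learner that does not use $b$, $\Sigma$ or
$\sigma$, and for each $M$ there is a rational positive definite $A$, such that
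\begin{enumerate}
\item[(i)] $L_p(b)^{1/4}\le(1+\eta+o(1))\rho_p$ for all $b$;
\item[(ii)] $L_p(b)\le(1+\eta)^4r^4+p^{-2-a/2+o(1)}$ whenever
$\|b-z\|_A\le r\le\rho_p/\log p$ for some $z\in\Lambda_{p,A}$.
\end{enumerate}
The $o(1)$ terms are uniform in $b$ and in the choice of radii and sets.
\end{lemma}

\begin{proof}
We first identify $A$, by a device in the spirit of \cite{Cover}. List the
rational positive definite matrices as $A_1,A_2,\dots$. The closed sets
$K_j=\{S:A_j\preceq S\preceq(1+\eta)^2A_j\}$ cover the positive definite cone.
Let $A=A_j$ for the least $j$ with $M\in K_j$, so that
\[
\|u\|_A\le\|u\|_M\le(1+\eta)\|u\|_A .
\]
Let $S_p$ be $p^{-1}\sum_{i\le p}x_ix_i^t$ divided by the residual mean square
of least squares on the training set. Its law does not depend on $b$. By
chi-square tail bounds, $\|S_p-M\|\le p^{-1/4}$ outside an event of probability
$O(p^{-k})$, for every $k$. Let $\hat A_p=A_j$ for the least $j$ such that
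$S_p$ is within $p^{-1/4}$ of $K_j$. The finitely many sets listed before the
first one containing $M$ are at positive distance from $M$. Therefore
\begin{equation}\label{eq:ident}
\Pr(\hat A_p\ne A)=O(p^{-k})\quad\text{for every }k.
\end{equation}

At most one $z\in\Lambda_{p,\hat A_p}$ satisfies both
$\|\tilde b_p-z\|_{\hat A_p}<\rho_p$ and $\|\tilde b_p-z\|\le1$. Let
$\hat b_p=z$ if there is one, and $\hat b_p=\tilde b_p$ otherwise. The distance
$\|\hat b_p-\tilde b_p\|_M$ is always bounded by a constant, and is at most
$(1+\eta)\rho_p$ when $\hat A_p=A$. By \eqref{eq:ols}, \eqref{eq:ident} and
Minkowski's inequality, for each fixed $k\ge1$,
\begin{equation}\label{eq:moments}
E\big[\|\hat b_p-b\|_M^k\big]^{1/k}\le(1+\eta+o(1))\rho_p .
\end{equation}
This includes (i). In the situation of (ii) and for large $p$, we have
$\hat b_p=z$ whenever $\hat A_p=A$ and $\|\tilde b_p-b\|_M<\rho_p-r$. That
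event contributes at most $(1+\eta)^4r^4$ to $L_p(b)$. Its complement has
probability at most $p^{-a/2+o(1)}$. By H\"older's inequality and
\eqref{eq:moments} with $k$ arbitrarily large, the complement contributes at
most $\rho_p^4\,p^{-a/2+o(1)}$.
\end{proof}

\subsection{Primary results}\label{sec:primary}

Put $g(m)=(m\log m)^{2n/(3n+4)}$ and
\[
\beta_n=\int_0^1t^{n/2}(1-t)^{n/4}\,dt,\qquad
c_n=\Big(\frac{128}{(3n+4)^2}\Big)^{n/(3n+4)}(\delta_n\beta_n)^{-4/(3n+4)} .
\]

\begin{maintheorem}[full version]\leavevmode
\begin{enumerate}
\item[(a)] Fix $\Sigma$ and $\sigma$. Every learner, even one that is told $m$,
satisfies
\[
\limsup_{m\to\infty}\frac{W_m(b)}{g(m)}\ge c_n\quad\text{for almost every }b.
\]
Every consistent learner that is not told $m$ also satisfies
$\limsup_{m}p^*(m,b)/g(m)>0$ for almost every $b$.
\item[(b)] Let $C>(1+1/n)^2(3n\theta_n/2)^{4/(3n+4)}c_n$. There is a consistent
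learner, told none of $m,b,\Sigma,\sigma$, such that for all $\Sigma$ and
$\sigma$ and all $m\ge m_0(\Sigma,\sigma)$,
\[
p^*(m,b)\le W_m(b)\le Cg(m)\quad\text{for every }b\in\R^n .
\]
\item[(c)] If the learner is told $m$, the bound in (b) can be achieved for
every $C>\theta_n^{4/(3n+4)}c_n$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
For a constant $c>0$ put $w=cg(m)$, and define
\[
\rho(t)=\Big(\frac{8\log w}{ntw}\Big)^{1/2},\qquad
r(t)=\Big(\frac{2w(1-t)}{m^2}\Big)^{1/4}.
\]
At sample size $tw$, the accuracy needed for waste $w$ is $r(t)$, and the
packing radius that goes with it is $\rho(t)$. We have
$\log w\sim\frac{2n}{3n+4}\log m$ and $(m\log m)^2=(w/c)^{3+4/n}$. It follows
that $r(0)^4=w^{-2-4/n+o(1)}$ and, uniformly in $t,t'\in(0,1)$,
\begin{equation}\label{eq:key}
\delta_n\,w\Big(\frac{r(t')}{\rho(t)}\Big)^n
=(1+o(1))\Big(\frac c{c_n}\Big)^{(3n+4)/4}\,
\frac{t^{n/2}(1-t')^{n/4}}{\beta_n}.
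\end{equation}

(a) Use coordinates in which $\|\cdot\|_M$ is Euclidean. Fix $c<c_n$, a cube
$Q$, and a small $\eta>0$. If $W_m(b)\le w$, then by Lemma~\ref{lem:waste} some
$p<w$ has $L_p(b)\le r(p/w)^4$. Apply Lemma~\ref{lem:cluster} for each $p<w$,
with $r=r(p/w)$ and $\varepsilon=r(0)\sqrt w=w^{-1/n+o(1)}$. For large $m$ the
clusters at sample size $p$ are at mutual distance at least
$2(1-2\eta)\rho(p/w)$. By Proposition~\ref{prop:rogers}, the number that meet
$Q$ is at most
\[
\frac{(1+\eta)\delta_n\vol(Q)}{\omega_n(1-2\eta)^n\rho(p/w)^n}+C_{Q,\eta},
\]
where the constant $C_{Q,\eta}$ accounts for radii that are not small. By the
isodiametric inequality each cluster has volume at most
$\omega_n(1+\eta)^nr(p/w)^n$. Summing over $p$,
\[
\frac{\vol\{b\in Q:W_m(b)\le w\}}{\vol(Q)}\le
\frac{(1+\eta)^{n+1}}{(1-2\eta)^n}\sum_{p<w}
\delta_n\Big(\frac{r(p/w)}{\rho(p/w)}\Big)^n+O\big(w\,r(0)^n\big).
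\]
The last term is $w^{-n/2+o(1)}$. By \eqref{eq:key} the sum is a Riemann sum,
and letting $\eta\to0$ yields
\begin{equation}\label{eq:fraction}
\limsup_{m\to\infty}\frac{\vol\{b\in Q:W_m(b)\le cg(m)\}}{\vol(Q)}
\le\Big(\frac c{c_n}\Big)^{(3n+4)/4}<1 .
\end{equation}
For each $k$, the Borel set of those $b$ with $W_m(b)\le cg(m)$ for all
$m\ge k$ thus fills at most a fixed fraction, less than one, of every cube. By
the Lebesgue density theorem it is null. Taking the union over $k$ and over
rational $c<c_n$ proves the first claim. The second follows from
Lemma~\ref{lem:transfer}.

(b) Let $c=C/(1+1/n)^2$ and fix a small $\eta>0$. Divide the sample sizes into
blocks $[P_k,P_{k+1})$, where $P_k=\lceil(1+1/n)^k\rceil$. Put
\[
\bar\rho_k=(1+\eta)\Big(\frac{8\log P_k}{nP_k}\Big)^{1/2},\qquad
r_k=(1+\eta)\Big(\frac{n\theta_n}{\delta_nP_k}\Big)^{1/n}\bar\rho_k .
\]
Lemma~\ref{lem:color}, with $J=[0,1]$ and $h=\sqrt{r_k\bar\rho_k}$, covers
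$\R^n$ by balls of radius $r_k$. The centers form at most
$(1+o(1))(1+\eta)^{-n}P_k/n$ sets that are $2\bar\rho_k$-separated. The block
has $(1+o(1))P_k/n$ members, so for large $k$ each set can be given its own
sample size $p$ in the block. Call that set $\Lambda_p$, and let $\Lambda_p$ be
empty for unused $p$. Apply Lemma~\ref{lem:round} with $\rho_p=\bar\rho_k$ on
block $k$, with $\Lambda_{p,A}=A^{-1/2}\Lambda_p$, and with
$a=8(1+\eta)^2/n$. The learner is consistent by (i). Since $a/2>4/n$, the second
term in (ii) is $o(r_k^4)$. So for large $k$, every $b$ has a sample size $p$
in block $k$ with
\[
L_p(b)\le(1+o(1))(1+\eta)^4r_k^4 .
\]

Given $m$, take the least $k$ with $P_k\ge2w/3$. Then
$\bar\rho_k\le(1+\eta)\rho(2/3)$. The integrand of $\beta_n$ is largest at
$t=2/3$, so \eqref{eq:key} with $t=t'=2/3$ gives
\[
r_k^n\le(1+o(1))(1+\eta)^{2n}\,\frac{3n\theta_n}2
\Big(\frac{c_n}c\Big)^{(3n+4)/4}r(2/3)^n .
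\]
By the assumption on $C$, if $\eta$ is small enough then
$(1+\eta)r_k\le r(2/3)$ for large $m$. Consequently
\[
p+\frac{m^2L_p(b)}2\le(1+o(1))\Big((1+1/n)^2\,\frac{2w}3+\frac w3\Big).
\]
Lemma~\ref{lem:waste} now gives $W_m(b)\le(1+1/n)^2w=Cg(m)$ for large $m$,
uniformly in $b$.

(c) Take $c$ with $\theta_n^{4/(3n+4)}c_n<c<C$, a large integer $N$, and a
small $\eta>0$. Put $t_j=j/N$ and, for $1\le j\le N-2$,
\[
\alpha_j=\frac{t_j^{n/2}(1-t_{j+1})^{n/4}}{N\beta_{n,N}},\qquad
\bar\rho_j=(1+\eta)\rho(t_j),\qquad r_j=\frac{r(t_{j+1})}{1+\eta}.
\]
Here $\beta_{n,N}$ is chosen to make $\sum_j\alpha_j=1$, so
$\beta_{n,N}\to\beta_n$ as $N\to\infty$. Divide $[0,1]$ into intervals $J_j$ of
lengths $\alpha_j$. Apply Lemma~\ref{lem:color} to each $J_j$, with radii $r_j$
and $\bar\rho_j$ and the common value $h=\sqrt{r(0)\rho(1)}$. Together the
balls cover $\R^n$. By \eqref{eq:key}, the number of separated sets used for
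$J_j$ is at most
\[
(1+o(1))(1+\eta)^{2n}\,\theta_n\Big(\frac{c_n}c\Big)^{(3n+4)/4}
\frac{\beta_n}{\beta_{n,N}}\cdot\frac wN .
\]
For suitable $N$ and $\eta$ this is eventually less than the number of integers
in $[t_jw,t_{j+1}w)$. Assign the sets to those sample sizes, and apply
Lemma~\ref{lem:round} as in (b). Every $b$ then has some $j$ and some
$p\in[t_jw,t_{j+1}w)$ with $L_p(b)\le(1+o(1))r(t_{j+1})^4$. Thus
$p+m^2L_p(b)/2\le(1+o(1))w$, and Lemma~\ref{lem:waste} finishes the proof.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:rogers}, the ratio of the constants in (b) and (a) is
$1+O((\log n)/n)$ as $n\to\infty$. For $n=1$ the constants in (c) and (a)
coincide, at $c_1\approx1.71$. Inequality \eqref{eq:fraction} shows that the
lower bound holds at each large $m$ for most $b$, and not only along a
subsequence of $m$.
\end{remark}

The next theorem determines the cost of a smaller exponent, and how much more
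can be gained on a prescribed set of coefficient vectors. For $0\le a<\infty$,
let $\mathcal L_a$ be the class of learners such that
\[
\limsup_{p\to\infty}\frac p{\log p}\,\sup_{b\in K}L_p(b)^{1/2}\le a
\]
for all $\Sigma$, $\sigma$ and bounded $K\subset\R^n$. The quantity
$L_p(b)^{1/2}$ is the root mean square of the excess prediction risk, in units
of $\sigma^2$. Let $\mathcal L_\infty$ be the class of all consistent learners.

Call $F\subset\R^n$ \emph{$\kappa$-thin} if there is a constant $C$ such that,
for all $0<R\le1$, the part of $F$ in any ball of radius $R$ can be covered by
$CR^{-2}$ balls of radius $R^{1+\kappa/2}$. The choice of norm is immaterial.
This is the covering condition that defines the Assouad spectrum of Fraser and
Yu \cite{FraserYu}, taken at the parameter $2/(2+\kappa)$ with exponent
$4/\kappa$. Let
\[
\kappa(B)=\sup\{\kappa>0:B\text{ is a countable union of $\kappa$-thin sets}\}.
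\]
Every set is $(4/n)$-thin, so $4/n\le\kappa(B)\le\infty$.

\begin{theorem}\label{thm:tradeoff}
For every nonempty $B\subset\R^n$, every $a\in[0,\infty]$, and all $\Sigma$ and
$\sigma$,
\[
\inf_{\mathcal L_a}\ \sup_{b\in B}\ \limsup_{m\to\infty}
\frac{\log p^*(m,b)}{\log m}=\frac2{3+\min\{a/2,\ \kappa(B)\}} .
\]
The infimum is approached by learners that do not depend on $\Sigma$ or
$\sigma$.
\end{theorem}

\begin{proof}
Write $\kappa_0=\min\{a/2,\kappa(B)\}$.

\emph{Lower bound.} Suppose that a learner in $\mathcal L_a$ does better than
the stated value. Then there is $\kappa>\kappa_0$ such that, with
$\nu=2/(3+\kappa)$, each $b\in B$ has $p^*(m,b)=O(m^\nu)$. By
Lemma~\ref{lem:transfer}, each $b\in B$ also has $W_m(b)=O(m^\nu)$. We show
that $\kappa\le a/2$ and $\kappa\le\kappa(B)$, which is a contradiction.

Suppose $a<\infty$, and fix $b\in B$ and $\kappa'>a/2$. Choose $a'>a$ and
$\eta\in(0,1]$ with $(1+2\eta)^2a'/2<\kappa'$. Lemma~\ref{lem:constrained} with
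$\rho^2=a'(\log p)/p$ gives $L_p(b)\ge p^{-2-\kappa'}$ for large $p$. Since
each $L_p(b)$ is positive, the same holds for all $p$ up to a constant factor.
By Lemma~\ref{lem:waste}, $W_m(b)$ is at least a constant times
$m^{2/(3+\kappa')}$. So $\kappa\le\kappa'$, and therefore $\kappa\le a/2$.

Next, $B$ is the union of the sets
$B_j=\{b\in B:W_m(b)\le jm^\nu\text{ for all }m\ge j\}$, $j\ge n+5$. Fix $j$,
let $R$ be small, and take $m=\lceil R^{-2/\nu}\rceil$. By
Lemma~\ref{lem:waste}, each $b\in B_j$ has a sample size
$p\le jm^\nu=O(R^{-2})$ with $L_p(b)\le r^4$, where
\[
r=(2jm^{\nu-2})^{1/4}=O(R^{1+\kappa/2}).
\]
Apply Lemma~\ref{lem:cluster} with $\eta=1/2$ and
$\varepsilon=r\sqrt{jm^\nu}=O(R^{\kappa/2})$. For small $R$, the clusters
belonging to any one such $p$ are more than $2R$ apart. A ball of radius $R$ in
$\|\cdot\|_M$ therefore meets at most one cluster for each $p$, and that
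cluster has diameter at most $3r$. This verifies the thinness condition for
small $R$, and it is automatic for $R$ bounded below. Hence each $B_j$ is
$\kappa$-thin, and $\kappa\le\kappa(B)$.

\emph{Upper bound.} If $a=0$, use least squares. Otherwise let
$0<\kappa<\kappa_0$. Write $B=\bigcup_{j\ge1}B_j$, where the $B_j$ are
$\kappa'$-thin for some $\kappa'>\kappa$. Put $\rho_p^2=2\kappa(\log p)/p$, and
choose $\eta>0$ with $2\kappa(1+\eta)^2\le a$.

Fix $j$ and a rational positive definite $A$. For $P=2^k$, let
$r=P^{-(2+\kappa)/4}$ and define $R$ by $R^{1+\kappa'/2}=r$. Then
$R^{-2}=o(P)$ and $R/\rho_P\to\infty$. In the norm $\|\cdot\|_A$, take a
maximal $r$-separated subset of $B_j$, and join two of its points if they are
less than $2\rho_P$ apart. By thinness this countable graph has maximum degree
$O(R^{-2})=o(P)$. For $k\ge k_0(j,A)\ge j$, greedy coloring therefore uses at
most $2^{k-j}$ colors. Use the color classes as the sets $\Lambda_{p,A}$ for
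the $2^{k-j}$ sample sizes $p\in[P,2P)$ with $p\equiv2^{j-1}\pmod{2^j}$.
Different values of $j$ use different sample sizes. Leave all other sets empty.

The learner of Lemma~\ref{lem:round}, with $2\kappa$ in place of $a$, lies in
$\mathcal L_a$ by (i). By maximality and (ii), for each $b\in B$ and each large
$P=2^k$ there is $p\in[P,2P)$ with $L_p(b)\le P^{-2-\kappa+o(1)}$. Take $P$
within a factor of two of $m^{2/(3+\kappa)}$. Lemma~\ref{lem:waste} gives
$p^*(m,b)\le W_m(b)\le m^{2/(3+\kappa)+o(1)}$. Finally let
$\kappa\uparrow\kappa_0$.
\end{proof}

\begin{corollary}\label{cor:law}
If the supremum of $L_p$ over some neighborhood of $b$ is $O(p^{-2})$, then
$p^*(m,b)$ and $W_m(b)$ both have exact order $m^{2/3}$.
\end{corollary}

\begin{proof}
Argue as in the first part of the last proof, using Lemma~\ref{lem:constrained}
with $\eta=1$ and $\rho$ a large multiple of $p^{-1/2}$. This gives
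$L_p(b)\ge cp^{-2}$ for all $p$, with $c>0$. Comparing $p^*$ with
$\lceil m^{2/3}\rceil$ in Lemma~\ref{lem:waste} gives
$p^*+cm^2/(2(p^*)^2)\le W_m(b)=O(m^{2/3})$, which implies both claims.
\end{proof}

\begin{remark}
An $s$-dimensional subspace is $(4/s)$-thin. If $\kappa>4/s$, a $\kappa$-thin
subset of it has $s$-dimensional outer measure $O(R^{s+s\kappa/2-2})=o(R^s)$ in
every ball of radius $R$, and so is null. Thus $\kappa(\R^n)=4/n$, and for
$B=\R^n$ the best exponent is
\[
\max\Big\{\frac4{6+a},\ \frac{2n}{3n+4}\Big\}.
\]
It falls from $2/3$ at $a=0$ to its minimum at $a=8/n$, and a larger worst-case
error buys nothing more. When $a=\infty$, the best exponent is $2s/(3s+4)$ on
the set of vectors with at most $s$ nonzero entries, and $0$ on any countable
set.
\end{remark}

\subsection{A numerical example}

The gain can be checked by hand at a moderate data size. Let $n=1$,
$\Sigma=\sigma=1$ and $m=10^6$. For least squares, the expansion in
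\cite{Dubbs} gives an optimal training set of about $14{,}300$ points. Since
$L_p\ge3/p^2$, Lemma~\ref{lem:waste} shows that its waste exceeds $21{,}600$.

Now, for $160\le p<320$, round $\tilde b_p$ to the nearest point of the grid
$d(\Z+p/160)$, where $d=1.28$. Every $b$ lies within $r=0.004$ of a point of
one of these grids. For that $p$, rounding to a point $j$ cells further away
requires $|\tilde b_p-b|\ge(j-\frac12)d-r$. Also
$\Pr(|\tilde b_p-b|\ge z)\le E[e^{-z^2\chi_p^2/2}]\le(1+z^2)^{-80}$. Hence
\[
L_p(b)\le r^4+\sum_{j\ge1}(jd+r)^4\Big(1+\big((j-\tfrac12)d-r\big)^2\Big)^{-80}
<2.62\times10^{-10}.
\]
In Lemma~\ref{lem:waste} we then have $U\le319+131=450$. So
$p^*(m,b)\le W_m(b)<511$ for every real $b$.

\subsection{Choosing the split from the data}

No split that is fixed in advance can improve on the order $m^{2/3}$ uniformly
in $b$. Indeed, every estimator has
$\sup_bE[\|\hat b_p-b\|_M^2]\ge n/(p-n-1)$ \cite[Theorem~1]{Mourtada}, and so
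$\sup_bW(m,p)\ge p+m^2n^2/(2p^2)\ge\frac32(nm)^{2/3}$. The true $b$ does not
have to be known, however. It can be replaced by the least squares fit to all
the data.

\begin{proposition}\label{prop:data}
There are a learner and a training set size $\hat p\le4g(m)$ computed from the
$m$ data points, neither of which uses $b$, $\Sigma$ or $\sigma$, such that for
all $\Sigma$ and $\sigma$, uniformly in $b$,
\[
E\big[(T_{\hat p}-\sigma^2)^2\big]\le
2\sigma^4\Big(\frac1m+\frac{O(g(m))}{m^2}\Big).
\]
\end{proposition}

\begin{proof}
On each block $[P,2P)$ with $P=2^k$, put $\rho^2=a(\log P)/P$ and
$r=2(\theta_n/(\delta_nP))^{1/n}\rho$, where $a$ is a large constant. As in
Theorem~\ref{thm:main}(b), Lemma~\ref{lem:color} supplies sets $\Lambda_{p,A}$
for the sizes in the block that are $2\rho$-separated and whose union is within
$r$ of every point, both in $\|\cdot\|_A$. Use the learner of
Lemma~\ref{lem:round} with $\eta=1$, and let $A$ and $\hat A_p$ be as in its
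proof.

Given $m$, take the block with $g(m)\le P<2g(m)$, so that $m^2r^4=O(P)$. Let
$\hat p$ be the least $p$ in the block for which $\Lambda_{p,\hat A_m}$ has a
point within $r$ of $\tilde b_m$ in $\|\cdot\|_{\hat A_m}$. Let $p^\circ$ and
$z^\circ$ be the size and the point obtained in the same way with $A$ in place
of $\hat A_m$. Let $T^\circ$ be the test error of $z^\circ$ on the last
$q=m-p^\circ$ data points.

Let $G$ be the event that $\hat A_p=A$ and $\|\tilde b_p-b\|_M<\rho/3$, both
for $p=m$ and for every $p$ in the block. For large $m$ we have $r<\rho/3$, and
on $G$ we have $\hat p=p^\circ$, $\hat b_{\hat p}=z^\circ$ and
$T_{\hat p}=T^\circ$. By \eqref{eq:ols} and \eqref{eq:ident},
$\Pr(G^c)=O(m^{-6})$ if $a$ is large enough. By \eqref{eq:moments},
$E[(T_p-\sigma^2)^4]=O(1)$ throughout the block, so
$E[(T_{\hat p}-\sigma^2)^4]=O(P)$. By the Cauchy--Schwarz inequality, $G^c$
contributes $o(m^{-2})$.

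It remains to bound $E[(T^\circ-\sigma^2)^2]$. Condition on the $m\times n$
feature matrix $X$ and on $\tilde b_m$, which fixes $p^\circ$ and $z^\circ$.
The vector $y-X\tilde b_m$ is then a centered Gaussian whose covariance is
$\sigma^2$ times a projection of rank $m-n$. So the test residuals of $z^\circ$
are Gaussian with mean $u=X_{p^\circ+1:m,:}(\tilde b_m-z^\circ)$ and covariance
$\sigma^2\Gamma$, where $0\preceq\Gamma\preceq I_q$ and
$\trace(\Gamma)\ge q-n$. With $v=\|u\|^2/(\sigma^2q)$, the squared bias and the
variance give
\[
E\big[(T^\circ/\sigma^2-1)^2\mid X,\tilde b_m\big]\le
\Big(v+\frac nq\Big)^2+\frac{2+4v}q .
\]
Here $q\ge m-2P$ and $v\le4r^2\|X\Sigma^{-1/2}\|^2/q$, so $E[v^2]=O(r^4)$. The
expectation of the right side is therefore at most
$2/(m-2P)+O(r^4+m^{-2})=2/m+O(P/m^2)$.
\end{proof}

\section{Discussion}

In the Gaussian linear model, $m^{2/3}$ is a general law for learners that
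attain the parametric rate locally uniformly, and $(m\log m)^{2n/(3n+4)}$ is the
limit for all consistent learners. The rounding learners mark that limit and
are not a practical recommendation. They improve only the second-order term of
the integrity, they lose a logarithm in worst-case risk, and for large $n$ the
exponent falls by only $8/(9n+12)$. They do show that the size of a training
set, once it is tuned to the problem, can carry enough information about $b$ to
change a rate of convergence.

Two questions remain open. The best constant for the waste is determined here
only for $n=1$ with $m$ known, and asymptotically as $n\to\infty$. Closing the
gap between parts (a) and (c) of Theorem~\ref{thm:main} leads to a covering
problem for balls of unequal radii. In addition, the lower bounds concern
nonrandom splits, as in \cite{Dubbs}, and do not cover rules that choose the
split from the labels.

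\end{document}
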